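\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf 1}
\newcommand{\ZZ}{\mathbb Z}

\title{Similarity between graph vertices: The worst-case number of iterations for two $n$-vertex graphs is $n^{\Theta(n^4)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondel, Gajardo, Heymans, Senellart and Van Dooren defined the similarity matrix of two directed graphs through the normalized iterates of $X\mapsto BXA^T+B^TXA$, where $A$ and $B$ are the adjacency matrices. They proved that the even and the odd iterates converge, at a rate given by a spectral gap that they did not estimate. We determine the worst case of this rate up to a constant factor in the exponent. Let the graphs have at most $n_A$ and $n_B$ vertices and degrees at most $\Delta$, where $n_A\ge16$ and $\Delta_0\le\Delta\le n_B$ for an absolute constant $\Delta_0$. The worst-case number of iterations needed to reach accuracy $\epsilon\le1/4$ from the all-ones matrix is then $\Delta^{\Theta(n_A^2n_B^2)}\log(1/\epsilon)$. For two $n$-vertex graphs without multiple edges and fixed accuracy it is $n^{\Theta(n^4)}$. The upper bound follows from root separation. Our contribution is the lower bound, which is attained by two weakly connected graphs, one of them a directed cycle with pendant edges.
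\end{abstract}

\section{From hubs and authorities to pairs of graphs}
\label{s1}

Kleinberg's hub and authority scores \cite{Kl} are computed by multiplying a positive vector alternately by an adjacency matrix $B$ and by its transpose. This is the power method for $B^TB$, and it is slow when the two largest distinct singular values of $B$ are close. Anyone who runs it has to decide when to stop, and so needs to know how close these values can be.

Blondel, Gajardo, Heymans, Senellart and Van Dooren \cite{BGHSV} observed that this method compares a graph with a single directed edge, and they replaced the edge by an arbitrary \emph{structure graph}. For directed graphs $G_A$ and $G_B$ with adjacency matrices $A$ and $B$, their iteration is
\begin{equation}\label{iter}
Z_{k+1}=\frac{BZ_kA^T+B^TZ_kA}{\|BZ_kA^T+B^TZ_kA\|_F},
\end{equation}
where $Z_0$ has positive entries and, without loss of generality, Frobenius norm one. It is the power method for the symmetric non-negative matrix
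\[
M=A\otimes B+A^T\otimes B^T .
\]
Their main theorem \cite[Theorems 2 and 3]{BGHSV} states that the even and the odd iterates converge. We write $Z_k^*$ for the limit of the iterates that have the parity of $k$. The even limit obtained when $Z_0$ is a multiple of the all-ones matrix $\one$ is the \emph{similarity matrix} $\mathbf S$, which they characterize as the limit of largest 1-norm. Their proof gives an error $O((\mu/\rho)^k)$, where $\rho$ and $\mu$ are the two largest distinct moduli of eigenvalues of $M$. Their operation count is expressed through $\mu/\rho$ as well, and no bound on this ratio is given.

We prove a uniform version of the convergence theorem and show that it is optimal up to a constant in the exponent. The \emph{degree} of a vertex is the sum of its in-degree and out-degree, and a graph is \emph{simple} if it has no loops and no multiple edges. Let the two graphs have at most $n_A$ and $n_B$ vertices, at least one edge each, and degrees at most $\Delta$, with $\Delta\ge2$. Put $N=n_An_B$, and let $\omega$ be the ratio of the largest to the smallest entry of $Z_0$. Theorem~\ref{main} states that
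\begin{equation}\label{upper}
\|Z_k-Z_k^*\|_F\le\omega\sqrt N\,\exp\bigl(-k\,\Delta^{-2N^2}\bigr).
\end{equation}
It also provides absolute constants $c>0$ and $\Delta_0$ such that, whenever $n_A\ge16$ and $\Delta_0\le\Delta\le n_B$, some pair of simple weakly connected graphs with these parameters satisfies
\begin{equation}\label{lower}
\|Z_k-Z_k^*\|_F\ge\frac1{2\omega}\exp\bigl(-k\,\Delta^{-cN^2}\bigr)
\end{equation}
for all $k$ and all $Z_0>0$. Two simple graphs on $n$ vertices can therefore require $n^{\Theta(n^4)}$ iterations, and two graphs of bounded degree can require $2^{\Theta(n^4)}$. Theorem~\ref{stop} draws the consequence for the test that stops when successive even iterates are close.

The estimate (\ref{upper}) ignores the Kronecker structure of $M$, and one might hope to gain a great deal by using it. Two $n$-vertex graphs of bounded degree are described by $O(n\log n)$ bits, although $M$ has order $n^2$, and a change at one vertex of $G_A$ affects its pairs with all the vertices of $G_B$. The estimate (\ref{lower}) shows that the structure can only improve the constant in the exponent.

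The idea of the construction is as follows. We take for $G_A$ a long cycle, so that the product places many copies of $G_B$ in series. Most of $M$ cannot distinguish an incoming pendant edge from an outgoing one. Reversing a few such edges in both graphs lets us perturb the relevant part of $M^2$ at only a few entries. These entries couple a regular graph, with integer Perron root $x_0$, to two signed rings of length $\Theta(N)$. The first ring moves the Perron root to $x_0+\delta$, with $0<\delta\le\Delta^{-\Omega(N)}$. Every cell of the second ring transmits a factor proportional to $\delta$. Two components of the product, which differ only by a sign along this second ring, then have distinct Perron roots at distance $\delta^{\Omega(N)}$.

The closest earlier work is that of Peserico and Pretto \cite{PP08,PP12}. They bounded the convergence time of hubs and authorities, in score and in rank, and showed that it can be exponential in the number of vertices. That is the case $n_A=2$. By (\ref{upper}), no example with a fixed structure graph needs more than $\Delta^{O(n_B^2)}$ iterations to converge in score. The upper bound is a routine use of root separation, in the spirit of Mahler \cite{Ma} and of the upper bounds in \cite{PP12}, and we claim no novelty for its method. Raising an exponentially small displacement to a high power is the mechanism of Mignotte's polynomials \cite{Mi}. Abrams, Landau, Pommersheim and Srivastava \cite{ALPS} used these to build $n\times n$ zero-one matrices with two eigenvalues at distance $2^{-\Omega(n^2)}$. Their matrices are not symmetric and the close eigenvalues are not dominant. For connected undirected graphs, Liu, Tait and Wang \cite{LTW} showed that, for large $n$, double kites minimize the gap below the Perron root; this gap is $n^{-\Theta(n)}$. The low-rank methods of Cason, Absil and Van Dooren \cite{CAV} address a different question, that of approximating $\mathbf S$ at a lower cost.

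Section~\ref{s2} proves the upper bound for integer matrices. Section~\ref{s3} represents signed weighted matrices by short lists of sets. We construct the two graphs in Section~\ref{s4} and compare the two Perron roots in Section~\ref{s5}. Section~\ref{s6} contains the main theorem and its application to the stopping test.

\section{Iterates of non-negative integer matrices}
\label{s2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|X|$ for the entrywise absolute value, $\le$ for the entrywise order and $\preceq$ for the positive semi-definite order. We use the Perron--Frobenius theorem and the standard properties of Schur complements \cite{HJ}.

Let $M\ne0$ be symmetric and non-negative, of order $N$ and spectral radius $\rho$. Let $\Pi$ be the orthogonal projector on the kernel of $M^2-\rho^2I$. Take a unit vector $z_0>0$ whose largest and smallest entries have ratio $\omega$. If $y\ge0$ is a unit Perron vector, then
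\begin{equation}\label{overlap}
\|\Pi z_0\|\ge y^Tz_0\ge\min_i z_0(i)\ge\frac1{\omega\sqrt N}.
\end{equation}
Put $z_k=M^kz_0/\|M^kz_0\|$ and $z_k^*=M^k\Pi z_0/\|M^k\Pi z_0\|$. The vector $z_k^*$ depends only on the parity of $k$. Since $M^k\Pi z_0$ is orthogonal to $M^k(I-\Pi)z_0$, the angle $\phi_k\in[0,\pi/2)$ between $z_k$ and $z_k^*$ satisfies
\begin{equation}\label{angle}
\tan\phi_k=\frac{\|M^k(I-\Pi)z_0\|}{\rho^k\|\Pi z_0\|},
\qquad
\sin\phi_k\le\|z_k-z_k^*\|\le\tan\phi_k .
\end{equation}

\begin{thm}\label{sep}
If $M$ also has integer entries, then for all $k\ge0$,
\[
\tan^2\phi_{k+1}\le\bigl(1-\rho^{-N(N-1)}\bigr)\tan^2\phi_k,
\qquad
\cos\phi_k\ge\frac1{\omega\sqrt N}.
\]
In particular, $\|z_k-z_k^*\|\le\omega\sqrt N\exp\bigl(-\frac k2\rho^{-N(N-1)}\bigr)$.
\end{thm}

\begin{proof}
Let $\rho^2=\lambda_1>\dots>\lambda_q\ge0$ be the distinct eigenvalues of $M^2$, and note that $\rho\ge1$. If $q=1$, all the angles vanish. Otherwise the $\lambda_i$ are the roots of the minimal polynomial of $M^2$, which is monic with integer coefficients. Its discriminant is a non-zero integer, so
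\[
1\le\prod_{i<j}(\lambda_i-\lambda_j)\le(1-\lambda_2/\lambda_1)\,\lambda_1^{N(N-1)/2}.
\]
By (\ref{angle}), $\tan^2\phi_{k+1}\le(\lambda_2/\lambda_1)\tan^2\phi_k$, which gives the first inequality. The angles do not increase and $\cos\phi_0=\|\Pi z_0\|$, so the second follows from (\ref{overlap}). The last one follows from these two and (\ref{angle}).
\end{proof}

\section{Signed matrices and lists of sets}
\label{s3}

The construction needs negative weights and large weights. We obtain the former from 2-lifts, as in Bilu and Linial \cite{BL}, and the latter from Sylvester's Hadamard matrices.

Let $W$ be a finite set and $\hat W=W\times\{+1,-1\}$. The \emph{even} vectors $(e_{v,+}+e_{v,-})/\sqrt2$ and the \emph{odd} vectors $(e_{v,+}-e_{v,-})/\sqrt2$ form an orthonormal basis of $\mathbb R^{\hat W}$. For matrices $Y$ and $X$ indexed by $W$, the matrix
\[
[Y,X]=\frac12\begin{pmatrix}Y+X&Y-X\\Y-X&Y+X\end{pmatrix},
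\]
indexed by $\hat W$, acts as $Y$ on the even vectors and as $X$ on the odd ones. It is non-negative when $Y\ge|X|$, and its row sums are those of $Y$.

The \emph{Gram matrix} of a list of sets is $\sum_F\chi_F\chi_F^T$, where $\chi_F$ is the indicator vector of $F$. Lists may contain repetitions. A vector $\xi\in\{0,\pm1\}^W$ defines two subsets of $\hat W$, its \emph{lifts}
\[
\{(v,\xi_v):\xi_v\ne0\}\quad\text{and}\quad\{(v,-\xi_v):\xi_v\ne0\}.
\]
Together they have Gram matrix $[\,|\xi||\xi|^T,\xi\xi^T]$. For $F\subseteq W$, the single set $F\times\{\pm1\}$ has Gram matrix $[2\chi_F\chi_F^T,0]$.

Each set will cost a bounded number of vertices in $G_B$. The next theorem produces weights of size $w$ from $O(|W|+w)$ sets, while keeping the row sums below $w^2$ for large $w$.

\begin{thm}\label{had}
Let $w=32h$, where $h$ is a power of two. Let $X_1$ and $X_2$ be symmetric integer matrices indexed by $W$, with diagonal entries at most $10$ and $3$ respectively, such that $X_i(v,v)\ge\sum_{v'\ne v}|X_i(v,v')|$ for all $v$. Then
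\[
wX_1+X_2=\sum_{\xi\in\Xi}\xi\xi^T
\]
for a list $\Xi$ of at most $323|W|+19w$ non-zero vectors in $\{0,\pm1\}^W$. Each of them has at most $2h$ non-zero entries, and the row sums of $\sum_{\xi\in\Xi}|\xi||\xi|^T$ are at most $\frac58w^2+6$.
\end{thm}

\begin{proof}
By diagonal dominance, $X_i$ is a sum of terms $\psi\psi^T$ with $\psi=e_v$ or $\psi=e_v\pm e_{v'}$, $v\ne v'$. The index $v$ occurs in exactly $X_i(v,v)$ of them. We put in $\Xi$ the vectors $\psi$ of $X_2$. There are at most $3|W|$ of these, and they contribute at most $6$ to each row sum.

The matrix $X_1$ has at most $10|W|$ terms, and the support of each meets at most $18$ others. Color them greedily with $19$ colors, so that terms of one color have disjoint supports. Cut the color classes into groups of size at most $h$, using at most $10|W|/h+19$ groups in all.

Let $(\varepsilon_{ai})$ be a Hadamard matrix of order $h$. For a group $\psi_1,\dots,\psi_g$, put in $\Xi$ thirty-two copies of each vector
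\[
\xi_i=\sum_{a=1}^g\varepsilon_{ai}\psi_a,\qquad i=1,\dots,h.
\]
These $w$ vectors have entries in $\{0,\pm1\}$ and supports of size at most $2h$. The rows of the Hadamard matrix are orthogonal, so $32\sum_i\xi_i\xi_i^T=w\sum_a\psi_a\psi_a^T$. An index occurs in at most ten groups, and these contribute at most $10\cdot w\cdot2h=\frac58w^2$ to its row sum.
\end{proof}

The sets $F\times\{\pm1\}$ do not affect the odd vectors. We shall use them to make all row sums equal.

\begin{thm}\label{pad}
Let $x$ and $\nu_v$, $v\in W$, be integers with $0\le\nu_v\le x$. There is a list of at most $|W|+x^3$ non-empty subsets of $W$, each of size at most $x$, whose Gram matrix has row sums $\nu_v$.
\end{thm}

\begin{proof}
For each $\nu\in\{1,\dots,x\}$, form as many disjoint sets of size $\nu$ as possible from the indices $v$ with $\nu_v=\nu$. Fewer than $\nu$ such indices remain. List each of them $\nu$ times as a singleton.
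\end{proof}

\section{A pair of graphs}
\label{s4}

Fix a power of two $w\ge2^{14}$, an integer $\ell\ge2$ and a positive multiple $m$ of four. Put
\[
p=\frac m2-1,\quad L=m\ell,\quad d=p\ell,\quad \sigma=10w+2,\quad x_0=\sigma+w^2+1.
\]
Then $p$ is odd, $d\ge2$ and $2d<L\le4d$.

Both graphs have \emph{core} vertices and \emph{auxiliary} vertices, and each edge has one end of each kind. With the core vertices listed first,
\[
A=\begin{pmatrix}0&U_A\\V_A^T&0\end{pmatrix},
\qquad
B=\begin{pmatrix}0&U_B\\V_B^T&0\end{pmatrix}.
\]

\medskip\noindent\emph{The graph $G_A$.}
Its core vertices are the elements of $\ZZ_m$, and a directed path of length two leads from each $j$ to $j+1$. Every core vertex also carries two pendant edges. For $j\notin\{0,p\}$, one of them is outgoing and the other incoming. For $j\in\{0,p\}$, both are outgoing. This graph is simple and weakly connected, with $4m$ vertices and degrees at most four. The out-degree and in-degree $(r_j,s_j)$ of $j$ are $(3,1)$ for $j\in\{0,p\}$ and $(2,2)$ otherwise. If $R$ is the cyclic shift, with $R(j,j+1)=1$, then
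\begin{equation}\label{gramA}
U_AU_A^T=\operatorname{diag}(r_j),\qquad
V_AV_A^T=\operatorname{diag}(s_j),\qquad
U_AV_A^T=R.
\end{equation}

\medskip\noindent\emph{Two signed rings.}
Let $H$ be the symmetric matrix indexed by $\{u_i,v_i,t_i:i\in\ZZ_L\}$ whose non-zero entries, up to symmetry, are
\begin{gather*}
H(u_i,u_i)=H(v_i,v_i)=\sigma,\qquad H(t_i,t_i)=\sigma+1,\qquad H(u_i,u_{i+1})=w,\\
H(v_i,v_{i+1})=1,\qquad H(v_i,t_i)=w,\qquad H(t_i,v_{i+1})=-w.
\end{gather*}
The $u_i$ form the first ring, and the $v_i$ and $t_i$ form the second.

Let $W=\{u_i,v_i,t_i:0\le i<\ell\}$. We identify the index set of $H$ with $\ZZ_m\times W$, by writing $u_{j\ell+i}=(j,u_i)$ and likewise for $v$ and $t$. Then $H$ is block circulant. Call its diagonal block $X$, and call $\Gamma_0$ its block in position $(j,j+1)$. The non-zero entries of $\Gamma_0$ are
\[
\Gamma_0(u_{\ell-1},u_0)=w,\qquad
\Gamma_0(v_{\ell-1},v_0)=1,\qquad
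\Gamma_0(t_{\ell-1},v_0)=-w.
\]
Let $\Gamma_1$ be obtained by changing the signs of the last two, and put $\Gamma=|\Gamma_0|=|\Gamma_1|$. The five elements of $W$ that appear here are the \emph{terminals}. Let $\Lambda$ be the diagonal matrix with entry $7w$ at the terminals and $0$ elsewhere.

We can write $X-\Lambda=wX_1+X_2$, where $X_1$ has diagonal entries $10$ or $3$ and $X_2$ has diagonal entries $2$ or $3$. Each row of $X_1$ or $X_2$ has at most two other non-zero entries, equal to $\pm1$. Theorem~\ref{had} therefore gives $X-\Lambda=\sum_{\xi\in\Xi}\xi\xi^T$. For a list $\mathcal F$ of subsets of $W$, put
\[
Y=\sum_{\xi\in\Xi}|\xi||\xi|^T+\Lambda+\sum_{F\in\mathcal F}\chi_F\chi_F^T\ \ge\ |X|.
\]
When $\mathcal F$ consists of the single set $\{u_0,v_0\}$, the row sums of $Y+\Gamma+\Gamma^T$ are at most $\frac58w^2+8w+9<x_0$. By Theorem~\ref{pad}, we can add at most $3\ell+x_0^3$ sets to $\mathcal F$, each of size at most $x_0$, so that
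\begin{equation}\label{regular}
(Y+\Gamma+\Gamma^T)\one=x_0\one .
\end{equation}
We fix this list. On $\hat W$ we define
\[
D=[Y,X],\qquad C_b=[\Gamma,\Gamma_b]\quad(b\in\ZZ_2),
\]
and the diagonal matrix $E$ with entry $w-1$ at $(u_0,+)$ and $(v_0,+)$, entry $-w-1$ at $(u_0,-)$ and $(v_0,-)$, and zeros elsewhere. The $C_b$ are non-negative integer matrices with row and column sums at most $w+1$.

\medskip\noindent\emph{The graph $G_B$.}
Its core vertices are the elements of $\ZZ_2\times\hat W$. For each $b\in\ZZ_2$ we add auxiliary vertices of three kinds.
\begin{enumerate}
\item List both lifts of every $\xi\in\Xi$ twice, and every set $F\times\{\pm1\}$ with $F\in\mathcal F$ once. This list has Gram matrix $2D-2[\Lambda,\Lambda]$. For each set in it, add a sink that receives an edge from $(b,a)$ for every $a$ in the set, and a source that sends an edge to each of these vertices.
\item For $a,a'\in\hat W$, add $8C_b(a,a')$ directed paths of length two from $(b,a)$ to $(b+1,a')$, each with its own middle vertex.
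\item When $a\in\hat W$ lies above a terminal, attach pendant edges to $(b,a)$, so that the edges of kinds 2 and 3 give it out-degree $14w+4E(a,a)$ and in-degree $14w-4E(a,a)$.
\end{enumerate}
The third step is possible because both targets are at least $10w-4$, whereas the edges of kind 2 contribute at most $8(w+1)$ to each. With $P=2D+4E$ and $Q=2D-4E$, we obtain
\begin{equation}\label{gramB}
U_BU_B^T=I_2\otimes P,\qquad
V_BV_B^T=I_2\otimes Q,\qquad
U_BV_B^T=8\begin{pmatrix}0&C_0\\C_1&0\end{pmatrix}.
\end{equation}

The graph $G_B$ is simple. A core vertex has degree $4D(a,a)\le4x_0$, and an auxiliary vertex has degree at most $2x_0$. There are $12\ell$ core vertices, $4(4|\Xi|+|\mathcal F|)$ auxiliary vertices of the first kind, and $O(w)$ others. Hence, for an absolute constant $\kappa$,
\begin{equation}\label{size}
G_B\text{ has at most }\kappa(\ell+w^6)\text{ vertices and degrees at most }4x_0.
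\end{equation}

We can now describe $M^2$. For $\gamma\in\ZZ_2$, let $K_\gamma$ be the symmetric matrix indexed by $\ZZ_m\times\hat W$ with the following non-zero blocks. The block $(j,j)$ is $D+E$ for $j\in\{0,p\}$ and $D$ otherwise. The block $(j,j+1)$ is $C_{j+\gamma}$, and the block $(j+1,j)$ is its transpose. Let $K_e$ be the symmetric block circulant matrix indexed by $\ZZ_m\times W$ that is formed in the same way from diagonal blocks $Y$ and blocks $\Gamma$ in position $(j,j+1)$. It has non-negative integer entries, and $K_e\one=x_0\one$ by (\ref{regular}).

\begin{thm}\label{blocks}
Let $T=U_A\otimes U_B+V_A\otimes V_B$. Up to permutations, $M^2$ is the direct sum of $TT^T$, $T^TT$ and a matrix of norm less than $8x_0$, and
\[
TT^T=8K_0\oplus8K_1 .
\]
The vector $T\one$ has the same restriction to these two summands. The matrices $K_0$, $K_1$ and $K_e$ are irreducible, and $G_B$ is weakly connected.
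\end{thm}

\begin{proof}
The matrix $M$ joins the pairs (core, core) to the pairs (auxiliary, auxiliary) through $T$. It joins the pairs (auxiliary, core) to the pairs (core, auxiliary) through $\tilde T=V_A^T\otimes U_B+U_A^T\otimes V_B$. So $M^2$ is the direct sum of $TT^T$, $T^TT$, $\tilde T\tilde T^T$ and $\tilde T^T\tilde T$.

By (\ref{gramA}) and (\ref{gramB}),
\[
TT^T=\operatorname{diag}(r_j)\otimes I_2\otimes P+\operatorname{diag}(s_j)\otimes I_2\otimes Q
+R\otimes U_BV_B^T+R^T\otimes V_BU_B^T .
\]
Since $m$ is even, this matrix preserves the parity $\gamma$ of $b-j$ at an index $(j,b,a)$. We have $2P+2Q=8D$ and $3P+Q=8(D+E)$, so its restriction to parity $\gamma$ is $8K_\gamma$. The entry of $T\one$ at $(j,b,a)$ is $r_jP(a,a)+s_jQ(a,a)$, which does not depend on $b$.

Next,
\[
\tilde T\tilde T^T=V_A^TV_A\otimes I_2\otimes P+U_A^TU_A\otimes I_2\otimes Q
+V_A^TU_A\otimes U_BV_B^T+U_A^TV_A\otimes V_BU_B^T .
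\]
Both $P$ and $Q$ are $\preceq(2x_0+4w+4)I$. The matrix $U_A^TU_A+V_A^TV_A$ has the same norm as
\[
\begin{pmatrix}U_A\\V_A\end{pmatrix}\begin{pmatrix}U_A\\V_A\end{pmatrix}^T,
\quad\text{which is a direct sum of the blocks}\quad
\begin{pmatrix}r_j&1\\1&s_{j+1}\end{pmatrix}.
\]
Since $r_j\le3$ and $s_j\le2$, this norm is at most $(5+\sqrt5)/2<3.62$. Each of the last two terms of $\tilde T\tilde T^T$ has norm at most $\sqrt6\cdot8(w+1)$. Therefore
\[
\|\tilde T\|^2\le7.24\,x_0+54(w+1)<8x_0 .
\]

We have $K_e\ge|H|$, and the set $\{u_0,v_0\}\in\mathcal F$ joins the two rings, so $K_e$ is irreducible. If $K_e(i,i')>0$ with $i\ne i'$, then in $K_\gamma$ each of the two copies of $i$ is adjacent to a copy of $i'$. The two copies of $u_0$ are adjacent, because both lie in $\{u_0,v_0\}\times\{\pm1\}$. So $K_\gamma$ is irreducible.

Finally, every core vertex of $G_B$ occurs in an index of $K_0$, and paths of $M$ project to undirected walks in $G_B$. All core vertices thus lie in one weak component, and each auxiliary vertex has a core neighbor.
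\end{proof}

\section{Two close Perron roots}
\label{s5}

Let $J$ be the $3L\times4$ matrix whose columns are the coordinate vectors of $u_0,u_d,v_0,v_d$. Let $H_\gamma$ be obtained from $H$ by using $\Gamma_{j+\gamma}$ as the block $(j,j+1)$, and its transpose as the block $(j+1,j)$. In the basis of even and odd vectors,
\begin{equation}\label{evenodd}
K_\gamma=\begin{pmatrix}K_e-JJ^T&wJJ^T\\wJJ^T&H_\gamma-JJ^T\end{pmatrix}.
\end{equation}

Put $\eta_j=\prod_{i=0}^{j-1}(-1)^{i+\gamma}$. Then $\eta_m=\eta_0=1$, because four divides $m$. Multiplying the $v$ and $t$ coordinates of block $j$ by $\eta_j$ therefore transforms $H_\gamma$ into $H$. Since $p$ is odd, the sign $\eta_p$ is different for $\gamma=0$ and $\gamma=1$. We use this sign to rename the two matrices $K_+$ and $K_-$, and likewise $H_+$ and $H_-$. Let $x_\pm$ be the Perron root of $K_\pm$.

\begin{thm}\label{roots}
The two Perron roots satisfy
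\[
x_0<x_-<x_+\le x_0+w^{1-d},
\qquad
x_+-x_-\le3w^{-d(d-1)}.
\]
\end{thm}

\begin{proof}
\emph{Elimination of the odd part.} Let $x\ge x_0$. By Gershgorin's theorem,
\begin{equation}\label{gersh}
xI-H_\pm\succeq(w^2-2w-1)I .
\end{equation}
The change of signs above and the rotational symmetry of $H$ give
\[
G_\pm(x):=J^T(xI-H_\pm)^{-1}J=
\begin{pmatrix}g_u&g_u'\\g_u'&g_u\end{pmatrix}\oplus
\begin{pmatrix}g_v&\pm g_v'\\\pm g_v'&g_v\end{pmatrix},
\]
where $g_u,g_u',g_v,g_v'$ are the entries of $(xI-H)^{-1}$ at $(u_0,u_0)$, $(u_0,u_d)$, $(v_0,v_0)$ and $(v_0,v_d)$. The matrix $G_\pm(x)$ is positive definite. Put
\[
f(z)=\frac{w^2z}{1+z}-1 .
\]
For $z>0$ this function is strictly increasing, with derivative at most $w^2$, and it vanishes at $z=1/(w^2-1)$. By the Woodbury identity,
\[
\Phi_\pm(x):=w^2J^T(xI-H_\pm+JJ^T)^{-1}J-I=f\bigl(G_\pm(x)\bigr).
\]
The Schur complement of the odd block in $xI-K_\pm$ is
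\[
\Sigma_\pm(x)=xI-K_e-J\Phi_\pm(x)J^T .
\]
That block is positive definite by (\ref{gersh}). Hence $\Sigma_\pm(x)\succeq0$ if and only if $x\ge x_\pm$, and $\Sigma_\pm(x)$ is singular if and only if $x$ is an eigenvalue of $K_\pm$. By its definition, $\Phi_\pm(x)$ decreases with $x$ in the semi-definite order, so
\begin{equation}\label{mono}
\Sigma_\pm(x')\succeq\Sigma_\pm(x)+(x'-x)I\qquad(x'\ge x\ge x_0).
\end{equation}

\emph{The first ring.} Let $O$ be the adjacency matrix of the undirected cycle of length $L$. On the $u_i$, the matrix $x_0I-H$ equals $(w^2+1)I-wO$. Substitution shows that the entry $(0,i)$ of its inverse is
\[
\frac{w^{-i}+w^{i-L}}{(w^2-1)(1-w^{-L})},\qquad0\le i<L .
\]
At $x=x_0$ we thus have
\[
g_u+g_u'-\frac1{w^2-1}=\frac{2w^{-L}+w^{-d}+w^{d-L}}{(w^2-1)(1-w^{-L})}.
\]
Let $\delta_0$ be the value of $f(g_u+g_u')$ at $x_0$. Since $L>2d$,
\[
0<\delta_0\le5w^{-d}\le w^{1-d}.
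\]
The first $2\times2$ block of $\Phi_\pm(x_0)$ has largest eigenvalue $\delta_0$, with eigenvector $(1,1)^T$.

\emph{The second ring.} Write $x=x_0+\delta$. The diagonal entries of $xI-H$ are $w^2+1+\delta$ at $v_i$ and $w^2+\delta$ at $t_i$. Eliminating the $t_i$ leaves the matrix $\alpha I-\theta O$ on the $v_i$, where
\[
\theta=1-\frac{w^2}{w^2+\delta}=\frac{\delta}{w^2+\delta},
\qquad
\alpha=w^2-1+\delta+2\theta .
\]
For $\delta=0$ this is $(w^2-1)I$, so the second block of $\Phi_\pm(x_0)$ is zero.

For $\delta>0$ we expand $(\alpha I-\theta O)^{-1}=\sum_{i\ge0}\theta^i\alpha^{-i-1}O^i$. The entry $(0,d)$ of $O^i$ is zero for $i<d$, is positive for $i=d$, and never exceeds $2^i$. As $2\theta/\alpha\le\delta$, we get
\[
0<g_v'\le\frac{(2\theta/\alpha)^d}{\alpha-2\theta}\le\frac{\delta^d}{w^2-1}.
\]
The matrix $\Phi_+(x)-\Phi_-(x)$ vanishes except at $(v_0,v_d)$ and $(v_d,v_0)$, where it equals
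\begin{equation}\label{beta}
\beta(x)=f(g_v+g_v')-f(g_v-g_v'),
\qquad
0<\beta(x)\le3\delta^d .
\end{equation}

\emph{Location of the roots.} Since $K_e\one=x_0\one$, the computations at $x_0$ give
\begin{equation}\label{atx0}
\one^T\Sigma_\pm(x_0)\one=-2\delta_0<0,
\qquad
\Sigma_\pm(x_0)\succeq x_0I-K_e-\delta_0JJ^T\succeq-\delta_0I .
\end{equation}
The first relation shows that $x_\pm>x_0$. By the second and (\ref{mono}), the singular matrix $\Sigma_\pm(x_\pm)$ is $\succeq(x_\pm-x_0-\delta_0)I$. Thus $x_\pm\le x_0+\delta_0$.

Let $y_e$ be the even part of the Perron vector of $K_-$. It is positive because $K_-$ is irreducible, and $\Sigma_-(x_-)y_e=0$. By (\ref{beta}),
\[
y_e^T\Sigma_+(x_-)y_e=-2\beta(x_-)\,y_e(v_0)\,y_e(v_d)<0,
\]
so $x_+>x_-$. Finally, (\ref{mono}), (\ref{beta}) and $\Sigma_-(x_-)\succeq0$ give
\[
\Sigma_+(x_+)\succeq\Sigma_+(x_-)+(x_+-x_-)I\succeq\bigl(x_+-x_--\beta(x_-)\bigr)I .
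\]
The left side is singular. Therefore $x_+-x_-\le\beta(x_-)\le3\delta_0^d\le3w^{-d(d-1)}$.
\end{proof}

To turn this gap into an error of constant size, we need the initial matrix to give comparable weight to the two Perron vectors. It does, because both are nearly constant.

\begin{thm}\label{flat}
The ratio of any two entries of the Perron vector of $K_+$, indexed by $\ZZ_m\times\hat W$, is at most $8/7$. The same holds for $K_-$.
\end{thm}

\begin{proof}
Let $y_e>0$ and $y_o$ be the even and odd parts of the Perron vector of $K_\pm$, scaled so that $\max_iy_e(i)=1$. From $\Sigma_\pm(x_\pm)y_e=0$, (\ref{mono}) and (\ref{atx0}) we obtain
\[
\sum_{\{i,i'\}}K_e(i,i')\bigl(y_e(i)-y_e(i')\bigr)^2
=y_e^T(x_0I-K_e)y_e\le\delta_0\|J^Ty_e\|^2\le4\delta_0 .
\]
The matrix $K_e$ is irreducible, of order $3L$, and its non-zero entries are at least one. The Cauchy--Schwarz inequality, along a path from $i$ to an index where $y_e=1$, gives
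\[
(1-y_e(i))^2\le12L\delta_0\le48d\,w^{1-d}\le96/w<1/100 .
\]
By (\ref{evenodd}), $y_o=w(x_\pm I-H_\pm+JJ^T)^{-1}JJ^Ty_e$. So (\ref{gersh}) gives
\[
\|y_o\|\le\frac{2w}{w^2-2w-1}<\frac1{100}.
\]
Up to a common factor, the entries of the Perron vector are the numbers $y_e(i)+y_o(i)$ and $y_e(i)-y_o(i)$. All of them lie in $[0.89,1.01]$.
\end{proof}

\section{Worst-case convergence of similarity scores}
\label{s6}

We now return to the iteration (\ref{iter}) and choose the parameters $m$, $\ell$ and $w$.

\begin{thm}\label{main}
There are absolute constants $c>0$ and $\Delta_0$ with the following properties. Let $N=n_An_B$ and, for $Z_0>0$, let $\omega$ be the ratio of its largest to its smallest entry.

\emph{(a)} Let $G_A$ and $G_B$ be directed graphs, possibly with loops and multiple edges, with at most $n_A$ and $n_B$ vertices, at least one edge each, and degrees at most $\Delta$, where $\Delta\ge2$. Then for all $Z_0>0$ and $k\ge0$,
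\[
\|Z_k-Z_k^*\|_F\le\omega\sqrt N\,\exp\bigl(-k\,\Delta^{-2N^2}\bigr).
\]

\emph{(b)} Let $n_A\ge16$ and $\Delta_0\le\Delta\le n_B$. There are simple weakly connected graphs $G_A$ and $G_B$, with at most $n_A$ and $n_B$ vertices and degrees at most $4$ and $\Delta$ respectively, such that for all $Z_0>0$ and $k\ge0$,
\[
\|Z_k-Z_k^*\|_F\ge\frac1{2\omega}\exp\bigl(-k\,\Delta^{-cN^2}\bigr).
\]
\end{thm}

\begin{proof}
Stacking the columns of $Z_k$ gives the vector $z_k$ of Section~\ref{s2} for the matrix $M$. This matrix has order at most $N$ and row sums at most $\Delta^2$. Thus $\rho\le\Delta^2$, and (a) follows from Theorem~\ref{sep}.

For (b), take the graphs of Section~\ref{s4}. Let $y_\pm$ be the unit Perron vector of $K_\pm$, extended by zeros, and put $y_\pm'=T^Ty_\pm/\sqrt{8x_\pm}$. By Theorem~\ref{blocks}, these four vectors are non-negative and orthonormal, and $y_\pm,y_\pm'$ are eigenvectors of $M^2$ for the eigenvalue $8x_\pm$. By Theorems~\ref{blocks} and~\ref{roots}, $\rho^2=8x_+$ and $\Pi$ projects on the span of $y_+$ and $y_+'$. Let $\Pi_-$ be the orthogonal projector on the span of $y_-$ and $y_-'$.

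When both vectors are indexed by $\ZZ_m\times\hat W$, Theorem~\ref{flat} gives $y_+\le(8/7)^2y_-\le\sqrt3\,y_-$. Since $T\one$ is the same on the two summands and $x_-<x_+$,
\[
\|\Pi\one\|^2=(\one^Ty_+)^2+\frac{\bigl((T\one)^Ty_+\bigr)^2}{8x_+}\le3\,\|\Pi_-\one\|^2 .
\]
The four vectors are non-negative, so $\|\Pi z_0\|\le\sqrt3\,\omega\|\Pi_-z_0\|$. We also have $\|M^k(I-\Pi)z_0\|\ge(8x_-)^{k/2}\|\Pi_-z_0\|$. With $\zeta=(x_-/x_+)^{k/2}\le1$, formula (\ref{angle}) gives $\tan\phi_k\ge\zeta/(\sqrt3\,\omega)$, and hence
\[
\|z_k-z_k^*\|\ge\sin\phi_k\ge\frac{\zeta}{\sqrt{3\omega^2+\zeta^2}}\ge\frac\zeta{2\omega}.
\]
By Theorem~\ref{roots},
\[
\zeta\ge\exp\Bigl(-\frac k2\cdot\frac{x_+-x_-}{x_-}\Bigr)\ge\exp\bigl(-k\,w^{-d(d-1)}\bigr).
\]

Now let $m=4\lfloor n_A/16\rfloor$ and $\ell=\lfloor n_B/(2\kappa)\rfloor$, and let $w$ be the largest power of two with $w^7\le\Delta$. Then $n_A/8\le m\le n_A/4$. If $\Delta_0$ is large enough, the hypothesis $\Delta_0\le\Delta\le n_B$ ensures that
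\[
w\ge\max(2^{14},\Delta^{1/8}),\quad
4x_0\le\Delta,\quad
\kappa w^6\le\frac{n_B}2,\quad
\ell\ge\max\Bigl(2,\frac{n_B}{4\kappa}\Bigr).
\]
By (\ref{size}), the graphs have the required sizes and degrees. Finally, $d\ge m\ell/4\ge N/(128\kappa)$ and $d(d-1)\ge d^2/2$. So $w^{d(d-1)}\ge\Delta^{cN^2}$ with $c=(512\kappa)^{-2}$.
\end{proof}

Start from $\one$ and let $0<\epsilon\le1/4$. In the range of part (b), every even $k\ge\Delta^{2N^2}\ln(\sqrt N/\epsilon)$ gives $\|Z_k-\mathbf S\|_F\le\epsilon$ for all graphs with these parameters, and some of these graphs require $k\ge\Delta^{cN^2}\ln(1/(2\epsilon))$. The worst-case number of iterations is therefore
\[
\Delta^{\Theta(n_A^2n_B^2)}\log(1/\epsilon).
\]
For graphs without multiple edges and with $16\le n_A\le n_B$ and $n_B\ge\Delta_0$, we can take $\Delta=2n_B$ in (a) and $\Delta=n_B$ in (b). This gives $N^{\Theta(N^2)}\log(1/\epsilon)$, which is $n^{\Theta(n^4)}$ when $n_A=n_B=n$ and $\epsilon$ is fixed. If the powers of $M$ are formed by repeated squaring, the worst-case number of squarings for fixed $\epsilon$, in the range of (b), is $\Theta(N^2\log\Delta)$.

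The algorithm in \cite{BGHSV} iterates until convergence is observed. A natural implementation starts from $\one$, stops at the first even $k$ with $\|Z_{k+2}-Z_k\|_F\le\tau$, and returns $Z_{k+2}$. We can say how small the tolerance $\tau$ has to be.

\begin{thm}\label{stop}
Under the hypotheses of Theorem~\ref{main}(a), the returned matrix is within $N\Delta^{2N^2}\tau$ of $\mathbf S$. If $\Delta_0$ is large enough, then for the graphs of Theorem~\ref{main}(b) and every $\tau\ge\Delta^{-cN^2/4}$, the returned matrix is at distance at least $1/3$ from $\mathbf S$.
\end{thm}

\begin{proof}
The angle between $z_k$ and $z_{k+2}$ lies between $\phi_k-\phi_{k+2}$ and $\pi/2$. By Theorem~\ref{sep} with $\omega=1$,
\[
\tau\ge\sin(\phi_k-\phi_{k+2})
=\cos\phi_k\cos\phi_{k+2}\,(\tan\phi_k-\tan\phi_{k+2})
\ge\frac{\tan\phi_k}{N\Delta^{2N^2}} .
\]
The error of $Z_{k+2}$ is at most $\tan\phi_{k+2}\le\tan\phi_k$, which proves the first claim.

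For the second, put $q_i=\|Mz_i\|\le\rho$. Then $z_i^Tz_{i+2}=q_i/q_{i+1}$, so
\[
\|z_{i+2}-z_i\|^2=2(1-q_i/q_{i+1})\le2\ln(q_{i+1}/q_i).
\]
By (\ref{overlap}), $q_0\ge\rho\|\Pi z_0\|\ge\rho/\sqrt N$. Summing gives $\sum_{i\ge0}\|z_{i+2}-z_i\|^2\le\ln N$. The test therefore fails at most $\tau^{-2}\ln N$ times, and $k+2\le2+2\tau^{-2}\ln N$. Consequently
\[
(k+2)\Delta^{-cN^2}\le(2+2\ln N)\Delta^{-cN^2/2}\le\ln(3/2)
\]
once $\Delta_0$, and with it $N$, is large enough. Theorem~\ref{main}(b) then gives an error of at least $1/3$.
\end{proof}

\section{Concluding remarks}

For the similarity iteration, the root separation bound for arbitrary symmetric integer matrices of order $n_An_B$ has the right exponent up to a constant factor. Our constant $c$ is very small and $\Delta_0$ is large, and we have not tried to optimize them. The lower bound concerns the iteration (\ref{iter}) in exact arithmetic. It does not limit other algorithms for $\mathbf S$, and it says nothing about typical graphs.

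The construction does not cover structure graphs with fewer than $16$ vertices. It also relies on sinks and sources, so it does not settle the worst case for strongly connected graphs. Although $G_A$ and $G_B$ are weakly connected, their product is not, and the two close Perron roots belong to different components. It would be useful to know the worst case when the product is connected.

The self-similarity matrix, for which $G_A=G_B$, raises a further question. Theorem~\ref{main}(a) bounds the number of iterations by $\Delta^{O(n^4)}$ for fixed accuracy, but our lower bound gives the two graphs very different roles. We do not know whether a single graph compared with itself can be this slow.

\end{document}
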